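# Reversible Hidden Markov Models are Learnable in Polynomial Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how to learn the output distribution of a hidden Markov model from passively observed sequences. The general problem is at least as hard as learning parity with noise, and known polynomial-time guarantees rely on rank or conditioning assumptions. We show that *no such assumption is needed when the hidden chain is stationary and reversible*. With $n$ hidden states and $m$ symbols, our algorithm learns the law of length-$L$ sequences to total variation $\epsilon$ using $\mathrm{poly}(n,m,L,1/\epsilon)$ samples and time. The bound does not involve singular values, the mixing time or the smallest stationary probability. The same method learns every low-rank sequence model from passive pairs of completions, where earlier algorithms needed conditional queries.

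## 1 Introduction

Hidden Markov models (HMMs) are a basic model of partially observed sequences. A chain $X_t\in\{1,\dots,n\}$ emits symbols $Y_t\in\Sigma=\{1,\dots,m\}$, independently given its path, according to

$$\Pr(X_{t+1}=x'\mid X_t=x)=A(x,x'),\qquad \Pr(Y_t=y\mid X_t=x)=O(x,y).\tag{1}$$

The learner receives independent copies of $Y_{1:L}=(Y_1,\dots,Y_L)$ and must return a distribution close to their law in total variation.

Polynomially many samples suffice for this task, but it contains learning parity with noise [1, 2]. This raises the question of which natural families of HMMs can be learned efficiently [2, 3]. The known answers require the hidden state to be well reflected in a short window of observations, and their cost grows as the associated singular values shrink [2–6]. This is a serious restriction when there are many more states than symbols.

In this paper, we settle the question for stationary reversible chains, which satisfy

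$$X_1\sim\pi,\qquad \pi(x)A(x,x')=\pi(x')A(x',x).\tag{2}$$

This family contains stationary random walks on weighted undirected graphs with arbitrary vertex labels, all finite mixtures of i.i.d. sources, and the equilibrium models of molecular kinetics [7]. We prove that the whole family is learnable in polynomial time. The matrices $A$ and $O$ may be singular, the chain may be reducible, and the parameters need not be identifiable. To our knowledge, no polynomial-time guarantee for this family was known. We also show that dropping either half of (2) restores the hardness of the general problem.

Reversibility makes the past and the reversed future conditionally independent copies of each other, given the present state. Their correlations are therefore inner products of functions of that hidden state. There are exponentially many such correlations, so the learner must find a few that suffice and use them without compounding errors along the sequence. We handle both difficulties with one least-squares problem per sequence. A small average residual certifies that the current model is accurate, and a large one supplies a new statistic to measure.

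## 2 Related Work

Spectral methods learn HMMs with full-rank transition and emission matrices, at a cost polynomial in their condition numbers [2, 4]. With fewer symbols than states, guarantees are known for generic [5] and smoothed [6] parameters. Sharan et al. [3] treat sparse, well-conditioned chains with little mass on short cycles. They also show that parameter recovery from polynomially many samples can be impossible for walks on dense regular graphs. For arbitrary HMMs, counting windows gives average prediction error $\epsilon$ in relative entropy at cost $m^{O(\log n/\epsilon)}$, which is essentially optimal under a hardness conjecture for random constraint satisfaction [8].

Conditioning assumptions can be avoided with stronger access to the model. Following Angluin's work on automata [9], Mahajan et al. [10] allow conditional queries. Liu and Moitra [11] show that adaptive conditional samples suffice for every low-rank sequence model. The closest work in technique is that of Golowich, Liu and Shetty [12], who learn models of low logit rank from logit queries. They control error growth with a convex program over a whole string, and enlarge a set of futures until an elliptical potential [13] is exhausted. We use both ideas. Without queries, however, we cannot inspect the true model at a string where our hypothesis fails. Lemma 3 replaces that step and is our main new ingredient.

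Reading inner products of hidden quantities from the lagged moments of a symmetric dynamics is an established technique. It is known in physics as reflection positivity [14]. Vu, Lokhov and Vuffray [15] use it to recover the Gram matrix of the couplings to hidden nodes in a symmetric linear system. Theorem 1(i) is the version we need. Our operators are observable operators in the sense of [16], and subspaces are built one position at a time in [17] for learning mixtures.

## 3 Methods and Results

### 3.1 Learning from twin sequences

We first isolate the structure that the algorithm uses. Let $Y_{1:T}\in\Sigma^T$ have law $P$, and write $P(u)$ for the probability of a prefix $u$. Suppose there are finite-valued, unobserved variables $Z_0,\dots,Z_T$ such that, for every $t$:

- **(A1)** $Y_{1:t-1}$ is conditionally independent of $(Y_t,Z_t)$ given $Z_{t-1}$.
- **(A2)** The functions $\mu(u)=\Pr(Y_{1:t}=u\mid Z_t=\cdot\,)$, for $u\in\Sigma^t$, span a subspace $H_t\subseteq L^2(Z_t)$ of dimension at most $n$.

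Every HMM satisfies these conditions with $Z_t=X_{t+1}$. A *twin* of length $t$ is a pair $(U,U')$ of conditionally independent copies of $Y_{1:t}$ given $Z_t$.

For $y\in\Sigma$, define

$$M_yf=\mathbb E\big[\mathbf 1\{Y_t=y\}f(Z_{t-1})\mid Z_t\big],$$

where the position $t$ is left implicit. By (A1), $\mu(uy)=M_y\mu(u)$, so $M_y$ maps $H_{t-1}$ to $H_t$. For a word $w$ of length $k$, put $M_w=M_{w_k}\cdots M_{w_1}$.

A *test* of length $t$ is a possibly randomized function $g:\Sigma^t\to[-1,1]$, evaluated with fresh coins each time. It represents the hidden vector

$$\mu[g]=\sum_{u\in\Sigma^t}\mathbb E[g(u)]\,\mu(u)=\mathbb E[g(Y_{1:t})\mid Z_t],\qquad \|\mu[g]\|\le 1.$$

**Theorem 1 (Moments and Stability).** *Assume (A1) and (A2).*

*(i) For tests $g,h$ and a twin of the same length, $\mathbb E[g(U)h(U')]=\langle\mu[g],\mu[h]\rangle$.*

*(ii) For $0\le s\le t\le T$, we have $\sum_{w\in\Sigma^{t-s}}\|M_w\|_{H_s\to H_t}\le n$.*

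Part (i) lets us compute with hidden vectors through measurable inner products. Part (ii) limits how much the true dynamics can amplify an error.

We now define the estimator. Given $\epsilon,\delta\in(0,1)$ and a sufficiently large absolute constant $C_0$, set

$$\theta=\frac{\epsilon^2}{2nT^3},\qquad J=\Big\lceil C_0\,nT\log\frac{2nmT}{\epsilon\delta}\Big\rceil,\qquad \lambda=\frac{\theta^2}{128\,n^2T^2(m+1)^5J},$$

$$\bar q=(m+1)J,\qquad N=\big\lceil 2\bar q^{\,2}\lambda^{-2}\log(8JT\bar q^{\,2}/\delta)\big\rceil.$$

The algorithm runs for at most $J$ rounds. In round $r$ it holds a vector of tests $g_t=(g_{t,1},\dots,g_{t,r})$ for each length $t$. The first test $g_{t,1}$ and all tests of length zero are the constant $1$. Put $q=(m+1)r$, and let $e_i$ denote a standard basis vector.

**Step 1: estimate moments.** For $1\le t\le T$, let

$$f_t(u)=\big(g_t(u),\ e_{u_t}\otimes g_{t-1}(u_{1:t-1})\big)\in[-1,1]^q.$$

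Average $f_t(U)f_t(U')^\top$ over $N$ fresh twins, symmetrize, and add $2\lambda I$. Call the result $K_t$ and compute a Cholesky factorization $K_t=C_t^\top C_t$. Abort if $K_t$ is not positive definite.

**Step 2: define a model $Q$.** The definition is by induction on length. Let $v\in\Sigma^t$, and suppose $p_s=Q(v_s\mid v_{1:s-1})$ has been defined for $s\le t$. With $c_0=e_1\in\mathbb R^r$, solve

$$R(v)^2=\min_{c_1,\dots,c_t\in\mathbb R^r}\ \sum_{s=1}^t\|C_sa_s\|^2,\qquad a_s=\big(c_s,\ -p_s^{-1}e_{v_s}\otimes c_{s-1}\big).\tag{3}$$

Let $c(v)$ be the last block $c_t$ of the unique minimizer, with $c(\emptyset)=e_1$. For $t<T$, set

$$\tilde p(y\mid v)=e_1^\top K_{t+1}\big(0,\ e_y\otimes c(v)\big),\qquad Q(y\mid v)\propto\max\{\tilde p(y\mid v),\lambda\}.\tag{4}$$

Thus $Q$ has full support. It is evaluated only on demand, and all blocks in (3) are refitted whenever a symbol is appended.

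**Step 3: check the residual.** Draw $N$ strings of length $T$ from $Q$. If their average of $\min\{R,1\}$ is at most $\theta$, return $Q$.

**Step 4: add tests.** For $v\in\Sigma^T$, let $\rho_s(v)=C_sa_s/R(v)$ at the minimizer of (3), so that $\|\rho_s(v)\|\le1$. Write $\overline{u}$ for a random extension of a prefix $u$ to length $T$, drawn from $Q(\cdot\mid u)$. For $1\le s\le T$ and $u\in\Sigma^s$, define

$$\phi_{s,0}(u)=\rho_s(\overline{u}),\qquad \phi_{s,y}(u)=\rho_{s+1}(\overline{uy})\quad(y\in\Sigma),$$

where $\phi_{T,y}=0$ for $y\in\Sigma$. Draw and store independent uniform vectors $\xi_0,\dots,\xi_m\in\{\pm1\}^q$, and add the tests

$$g_{s,r+1}(u)=\frac{1}{(m+1)\sqrt q}\sum_{y=0}^m\langle\xi_y,\phi_{s,y}(u)\rangle\in[-1,1].\tag{5}$$

A test refers only to the matrices and signs of the round that created it. It never calls an earlier test.

**Theorem 2 (Learning from Twins).** *Assume (A1) and (A2). With probability at least $1-\delta$, the algorithm returns $Q$ with $\mathrm{TV}(P,Q)\le\epsilon$. It uses at most $JN=\widetilde O(n^{13}m^{12}T^{21}\epsilon^{-8})$ twins of each length. Its running time, and the time to evaluate or sample $Q$, are polynomial in $n,m,T,1/\epsilon$ and $\log(1/\delta)$.*

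Time counts arithmetic operations, square roots and coin tosses. We have not optimized the exponents.

### 3.2 Learning reversible hidden Markov models

Under (2), the path $X_{1:2t+1}$ has the same law as its reversal. Its two halves are independent given $X_{t+1}$. Consequently,

$$U=(Y_1,\dots,Y_t),\qquad U'=(Y_{2t+1},\dots,Y_{t+2})\tag{6}$$

is a twin. Theorem 2 therefore learns half of an observed sequence. Joining two halves gives our main result.

**Theorem 3 (Reversible HMMs).** *There is an algorithm with the following guarantee for every HMM satisfying (2) with at most $n$ states. Given independent copies of $Y_{1:L}$, it uses $\mathrm{poly}(n,m,L,1/\epsilon,\log(1/\delta))$ samples and time. With probability at least $1-\delta$, it returns a distribution $\widehat P$ within total variation $\epsilon$ of their law. One can sample $\widehat P$ in expected polynomial time, and evaluate it in polynomial time up to a common factor in $[1-\epsilon,1+\epsilon]$.*

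For prediction, the dependence on the horizon disappears.

**Corollary 1 (Prediction from One Trajectory).** *Assume (2), and let $\gamma>0$ be a known lower bound on the absolute spectral gap of $A$. One trajectory of length $\gamma^{-1}\mathrm{poly}(n,m,1/\epsilon,\log(1/\delta))$ suffices to compute, in polynomial time and with probability at least $1-\delta$, a next-symbol predictor $Q$ such that*

$$\mathbb E\ \mathrm{TV}\big(Q(\cdot\mid Y_{-T+1:-1}),\ \Pr(Y_0=\cdot\mid Y_{-1},Y_{-2},\dots)\big)\le\epsilon.$$

*Here $T=\lceil2\epsilon^{-2}\log(2n)\rceil$, and the expectation is over an independent stationary sequence.*

The spectral gap is used only to extract nearly independent windows.

### 3.3 Learning without reversibility

Both parts of (2) are needed, assuming that parity with noise is hard.

**Proposition 1 (Necessity of the Assumptions).** *If Theorem 3 held for all stationary HMMs, or for all reversible HMMs with an arbitrary initial law, then all HMMs would be learnable in polynomial time.*

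Twins can also come from other sources. A distribution $P$ on $\Sigma^T$ has *rank at most $n$* if every matrix $(P(hw))_{h\in\Sigma^k,\,w\in\Sigma^{T-k}}$ does. This includes all $n$-state HMMs. A *paired completion* at position $k$ consists of two independent completions of one prefix $h\in\Sigma^k$ drawn from $P$.

**Corollary 2 (Paired Completions).** *Every distribution of rank at most $n$ can be learned with the guarantees of Theorem 2 from independent paired completions at positions $0,\dots,T-1$. The shared prefixes need not be observed.*

The learner of [11] chooses its prefixes adaptively. Here it chooses none, and receives two completions of each. One completion per prefix can be simulated from ordinary samples, so two is the smallest possible number under the same hardness assumption.

## 4 Analysis

We first prove Theorem 1. Lemmas 1 and 2 then show that a small residual implies accuracy, and Lemmas 3 and 4 show that a large residual leads to progress. These give Theorem 2, after which we prove the remaining results.

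*Notation.* Norms are Euclidean or $L^2$ norms for vectors, and operator norms for maps. Fix a round. Let $G_t:\mathbb R^r\to H_t$ and $F_t:\mathbb R^q\to H_t$ have columns $\mu[g_{t,i}]$ and $\mu[f_{t,i}]$, respectively. Then

$$F_t(c,\ e_y\otimes c')=G_tc+M_yG_{t-1}c'.\tag{7}$$

By Theorem 1(i), Step 1 estimates $F_t^*F_t$. We say the *moments are accurate* if $\|K_t-2\lambda I-F_t^*F_t\|\le\lambda$ for every $t$. In that case,

$$\|F_ta\|^2+\lambda\|a\|^2\ \le\ \|C_ta\|^2\ \le\ \|F_ta\|^2+3\lambda\|a\|^2.\tag{8}$$

We write $\bar R=\min\{R,1\}$, and $\mathbb E_Q$ for the expectation over a length-$T$ string drawn from $Q$. Finally, put

$$\beta(u)=\frac{\mu(u)}{Q(u)},\qquad\text{so that}\qquad \beta(uy)=\frac{M_y\beta(u)}{Q(y\mid u)}.\tag{9}$$

### 4.1 Proof of Theorem 1

Given $Z_t$, the variables $g(U)$ and $h(U')$ are independent, with means $\mu[g]$ and $\mu[h]$. This proves (i).

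For (ii), let $\psi_1,\psi_2,\dots$ be an orthonormal basis of $H_t$, and put $\Lambda_t=(\sum_i\psi_i^2)^{1/2}$. Then $\|\Lambda_t\|\le\sqrt n$. Every $f\in H_t$ satisfies $|f|\le\|f\|\Lambda_t$ pointwise, and hence $\|f\|\le\langle\Lambda_t,|f|\rangle$.

The operator $M_w$ is defined on all of $L^2(Z_s)$ and preserves nonnegativity. For a unit vector $f\in H_s$, it follows that

$$\|M_wf\|\le\langle\Lambda_t,|M_wf|\rangle\le\langle\Lambda_t,M_w\Lambda_s\rangle.$$

The sum $\sum_wM_w$ is a composition of conditional expectations, so it is a contraction. Therefore $\sum_w\|M_w\|\le\|\Lambda_t\|\|\Lambda_s\|\le n$. ∎

### 4.2 Auxiliary Lemmas

Throughout this subsection, the moments are assumed accurate.

**Lemma 1 (Tracking).** *For $u\in\Sigma^t$, let*

$$\kappa(u)=\sum_{s=1}^t\frac{\|M_{u_{s+1:t}}\|}{Q(u_{s+1:t}\mid u_{1:s})}.$$

*Then $\sum_{u\in\Sigma^t}Q(u)\kappa(u)\le nt$. Moreover, if $v\in\Sigma^T$ extends $u$, then*

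$$\|G_tc(u)-\beta(u)\|\le\kappa(u)R(v),\qquad \sqrt\lambda\,\max\{1,\|c(u)\|\}\le R(v).$$

*Proof.* After averaging over $u$, the $s$-th term of $\kappa$ equals $\sum_{w\in\Sigma^{t-s}}\|M_w\|$. This is at most $n$ by Theorem 1(ii).

The objective (3) for $v$ contains every term of the objective for $u$, so $R(u)\le R(v)$. Take the minimizer for $u$, and put $z_s=G_sc_s-\beta(u_{1:s})$. Equations (7) and (9) give

$$z_0=0,\qquad z_s=F_sa_s+p_s^{-1}M_{u_s}z_{s-1}.$$

By (8), $\|F_sa_s\|\le R(u)$. Unrolling the recursion gives $\|z_t\|\le\kappa(u)R(u)$.

For $t\ge1$, (8) also gives $\sqrt\lambda\|c(u)\|\le\sqrt\lambda\|a_t\|\le R(u)$. Finally, $\|a_1\|\ge1/p_1\ge1$ for every choice of $c_1$, so $R(v)\ge\sqrt\lambda$. ∎

**Lemma 2 (Accuracy Certificate).** *We have $\mathrm{TV}(P,Q)\le\sqrt{nT^3\,\mathbb E_Q\bar R}$.*

*Proof.* Fix a prefix $u$ of length $t<T$ and an extension $v\in\Sigma^T$. The first column of $F_{t+1}$ is the constant $1$, and the term $2\lambda I$ does not contribute to (4). Hence

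$$\big|\tilde p(y\mid u)-\langle1,M_yG_tc(u)\rangle\big|\le\lambda\|c(u)\|.$$

We also have $\langle1,M_y\beta(u)\rangle=P(uy)/Q(u)$, and $\sum_y|\langle1,M_yf\rangle|\le\|f\|$ for every $f$. Using Lemma 1 and $2m\sqrt\lambda\le1$,

$$\begin{aligned}
\Delta(u)&:=\sum_y\Big|\max\{\tilde p(y\mid u),\lambda\}-\frac{P(uy)}{Q(u)}\Big|\\
&\le\|G_tc(u)-\beta(u)\|+m\lambda\|c(u)\|+m\lambda\ \le\ (\kappa(u)+1)R(v).
\end{aligned}$$

Nonzero nonnegative vectors $a,b$ satisfy

$$\Big\|\frac a{\|a\|_1}-\frac b{\|b\|_1}\Big\|_1\le\frac{2\|a-b\|_1}{\|b\|_1}.\tag{10}$$

When $P(u)>0$, this gives $\mathrm{TV}(P(\cdot\mid u),Q(\cdot\mid u))\le\Delta(u)Q(u)/P(u)$.

Couple $P$ and $Q$ optimally one symbol at a time. Both strings begin with $u$ with probability at most $\min\{P(u),Q(u)\}$. Summing over the position of their first disagreement yields

$$\mathrm{TV}(P,Q)\le\sum_{t=0}^{T-1}\mathbb E_Q\min\{1,\Delta(v_{1:t})\}\le\sum_{t=0}^{T-1}\mathbb E_Q\sqrt{(\kappa(v_{1:t})+1)\bar R(v)}.$$

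By Cauchy–Schwarz and Lemma 1, each term is at most $\sqrt{nT\,\mathbb E_Q\bar R}$. ∎

The next lemma uses the maps

$$S_s=\sqrt\lambda\,(G_sG_s^*+\lambda I)^{-1/2},\qquad \Phi_{s,y}=\sum_{u\in\Sigma^s}\mu(u)\,\mathbb E[\phi_{s,y}(u)]^\top:\ \mathbb R^q\to H_s.$$

The norm $\|S_sf\|$ measures how poorly the current tests represent $f$. The columns of $\Phi_{s,y}$ are the hidden vectors represented by the coordinates of $\phi_{s,y}$.

**Lemma 3 (Residuals Reveal Missing Directions).** *We have*

$$\mathbb E_QR\ \le\ m\sqrt{3\lambda}+2n\sum_{s=1}^T\sum_{y=0}^m\|S_s\Phi_{s,y}\|.$$

*Proof.* Fix $v\in\Sigma^T$ and write $\beta_s=\beta(v_{1:s})$. As the coefficients in (3) vary, $(C_sa_s)_{s\le T}$ ranges over an affine subspace. The minimizer gives the point of this subspace closest to the origin. By orthogonality, any other coefficients $c'_1,\dots,c'_T$, with $c'_0=e_1$ and associated vectors $a'_s$, satisfy

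$$R(v)=\sum_{s=1}^T\langle\rho_s(v),C_sa'_s\rangle.\tag{11}$$

We take for $c'_s$ the ridge regression coefficients of the true vector $\beta_s$. With $W_s=G_s^*(G_sG_s^*+\lambda I)^{-1/2}$, these are

$$c'_s=\lambda^{-1/2}W_sS_s\beta_s,\qquad\text{and}\qquad G_sc'_s=\beta_s-S_s^2\beta_s.$$

By (7) and (9), the leading terms cancel:

$$F_sa'_s=-S_s^2\beta_s+p_s^{-1}M_{v_s}S_{s-1}^2\beta_{s-1}\quad(s\ge2),\qquad F_1a'_1=-S_1^2\beta_1.$$

The upper bound in (8) provides a linear map $V_s$ of norm at most one such that $C_sa=V_s(F_sa,\sqrt{3\lambda}\,a)$ for all $a$. For $f\in H_s$, define

$$\begin{aligned}
D_{s,0}f&=V_s\big(-S_sf,\ \sqrt3\,(W_sf,\,0)\big),\\
D_{s,y}f&=V_{s+1}\big(M_yS_sf,\ \sqrt3\,(0,\,-e_y\otimes W_sf)\big)\qquad(y\in\Sigma,\ s<T).
\end{aligned}$$

These maps do not depend on $v$. They have norm at most $2$, because $S_s$, $W_s$ and $M_y$ are contractions. For $s\ge2$,

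$$C_sa'_s=D_{s,0}S_s\beta_s+p_s^{-1}D_{s-1,v_s}S_{s-1}\beta_{s-1}.\tag{12}$$

For $s=1$, the second term is replaced by a vector of norm at most $\sqrt{3\lambda}/p_1$.

Insert (12) into (11) and average over $v\sim Q$. The prefix probabilities under $Q$ cancel the denominators in $\beta_s$ and $p_s^{-1}\beta_{s-1}$ exactly, however far $Q$ is from $P$. The first term contributes

$$\sum_{u\in\Sigma^s}\big\langle\mathbb E\,\rho_s(\overline u),\ D_{s,0}S_s\mu(u)\big\rangle=\operatorname{Tr}(D_{s,0}S_s\Phi_{s,0}).$$

For $s\ge2$, the second term contributes

$$\sum_{y\in\Sigma}\ \sum_{u\in\Sigma^{s-1}}\big\langle\mathbb E\,\rho_s(\overline{uy}),\ D_{s-1,y}S_{s-1}\mu(u)\big\rangle=\sum_{y\in\Sigma}\operatorname{Tr}(D_{s-1,y}S_{s-1}\Phi_{s-1,y}).$$

For $s=1$, it contributes at most $\sqrt{3\lambda}\,\mathbb E_Q[1/p_1]=m\sqrt{3\lambda}$. Each matrix $D_{s,y}S_s\Phi_{s,y}$ has rank at most $n$, so its trace is at most $2n\|S_s\Phi_{s,y}\|$. ∎

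**Lemma 4 (Progress).** *Let $\Psi=\sum_{s=1}^T\log_2\det(I+G_sG_s^*/\lambda)$. Step 4 never decreases $\Psi$. If $\mathbb E_Q\bar R\ge\theta/2$, it increases $\Psi$ by at least $1$ with probability at least $1/12$ over the signs.*

*Proof.* Appending a column $h$ to $G_s$ multiplies the $s$-th determinant by $1+\|S_sh\|^2/\lambda$. By (5), the new column is

$$h=\frac{1}{(m+1)\sqrt q}\sum_{y=0}^m\Phi_{s,y}\xi_y.$$

Suppose $\mathbb E_Q\bar R\ge\theta/2$. Since $m\sqrt{3\lambda}\le\theta/4$, Lemma 3 gives a pair $(s,y_0)$ with

$$\|S_s\Phi_{s,y_0}\|\ge\frac{\theta}{8nT(m+1)}.$$

Let $f$ be a top left singular vector of this map. The Rademacher sum $\zeta=\sum_y\langle f,S_s\Phi_{s,y}\xi_y\rangle$ satisfies $\mathbb E\zeta^2\ge\|S_s\Phi_{s,y_0}\|^2$ and $\mathbb E\zeta^4\le3(\mathbb E\zeta^2)^2$. The Paley–Zygmund inequality gives $\Pr(\zeta^2\ge\mathbb E\zeta^2/2)\ge1/12$. On that event,

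$$\|S_sh\|^2\ge\frac{\theta^2}{128\,n^2T^2(m+1)^4q}\ge\lambda,$$

so the $s$-th determinant at least doubles. ∎

### 4.3 Proof of Theorem 2

Each round uses fresh samples. By Hoeffding's inequality and a union bound, with probability at least $1-\delta/2$ every scalar average in Steps 1 and 3 is within $\lambda/\bar q$ of its conditional mean. On this event the moments are always accurate, and the error in Step 3 is at most $\theta/2$. A returned model then satisfies

$$\mathbb E_Q\bar R\le3\theta/2,\tag{13}$$

so $\mathrm{TV}(P,Q)\le\epsilon$ by Lemma 2. A round that reaches Step 4 has $\mathbb E_Q\bar R\ge\theta/2$.

It remains to show that a model is returned. Let $I_r=1$ if round $r$ increases $\Psi$ by at least one, or if the algorithm has halted or made an inaccurate estimate before Step 4 of that round. Let $I_r=0$ otherwise. Lemma 4 shows that $I_r=1$ with conditional probability at least $1/12$ given earlier rounds. By Azuma's inequality, $\sum_{r\le J}I_r\ge J/24$ except with probability $e^{-J/288}\le\delta/2$.

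All columns of $G_s$ have norm at most one and lie in a space of dimension at most $n$. For sufficiently large $C_0$, therefore,

$$0\le\Psi\le nT\log_2\big(1+(J+1)/\lambda\big)<J/24.$$

Thus, outside the two failure events, the algorithm cannot complete $J$ rounds without returning.

Evaluating or sampling $Q$ requires at most $T$ least-squares solves in at most $TJ$ variables. Evaluating a test requires $m+1$ such simulations with stored matrices. The total time is therefore polynomial. These solves are also polynomially conditioned. Indeed, $p_1\ge\lambda/m$, and choosing $c_1=\dots=c_T=0$ gives $R\le2m/\lambda$. Lemma 1 and (4) then bound every $\|c(u)\|$ and $1/p_s$ by a polynomial. ∎

### 4.4 Proof of Theorem 3

For $L\le2$, the empirical distribution suffices. Otherwise write $L=2T+j$ with $j\in\{1,2\}$. Split a sequence into its first $T$ symbols $U$, its middle word $o\in\Sigma^j$, and its last $T$ symbols in reverse order $U'$. Let $P_L$ be the law of this triple. Both $U$ and $U'$ have law $P$.

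With $Z_t=X_{t+1}$, the Markov property and (2) give $P_L(u,o,u')=\mathcal B_o(\mu(u),\mu(u'))$, where

$$\mathcal B_o(f,f')=\mathbb E\big[f(X_{T+1})\,\mathbf 1\{Y_{T+1:T+j}=o\}\,f'(X_{T+j})\big].$$

This bilinear form has norm at most one on $L^2(\pi)$. Set

$$b=\frac{16n}{\epsilon},\qquad \eta=\frac{\epsilon}{32nm^2},\qquad \epsilon_0=\frac{\epsilon\eta}{16m^2b^2}.$$

Run the algorithm on the twins (6) with accuracy $\epsilon_0$ and failure probability $\delta/2$. Keep $Q$ and the tests of its last round. From polynomially many fresh sequences, estimate each matrix

$$\mathbb E\big[g_T(U)\,\mathbf 1\{Y_{T+1:T+j}=o\}\,g_T(U')^\top\big]=\big(\mathcal B_o(G_Te_i,G_Te_k)\big)_{i,k}$$

by a matrix $B_o$ with operator-norm error at most $\lambda$. By Hoeffding's inequality, all these estimates succeed with probability at least $1-\delta/2$. Define

$$h=c(u)^\top B_o\,c(u'),\qquad h^*=\mathcal B_o(\beta(u),\beta(u'))=\frac{P_L(u,o,u')}{Q(u)Q(u')}.$$

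Let $[\,\cdot\,]$ denote clipping to $[0,b^2]$. We take $\widehat P$ proportional to $\nu(u,o,u')=Q(u)Q(u')[h]$.

To bound the error, put

$$d(u)=\max\{\|G_Tc(u)-\beta(u)\|,\ \sqrt\lambda\|c(u)\|\}.$$

Since $\kappa(u)\ge1$, Lemma 1 gives $d(u)\le\kappa(u)R(u)$. By Cauchy–Schwarz and (13),

$$\mathbb E_Q\min\{1,d\}\le\sqrt{nT\,\mathbb E_Q\bar R}\le\epsilon_0.$$

Hence $Q(d>\eta)\le\epsilon_0/\eta$. When $d(u),d(u')\le\eta$, we have

$$|h-h^*|\le\eta\|\beta(u)\|+\eta\|\beta(u')\|+2\eta^2.$$

Theorem 1(ii) with $s=0$ gives $\mathbb E_Q\|\beta\|=\sum_u\|\mu(u)\|\le n$. Clipping is 1-Lipschitz, so

$$\sum_{u,o,u'}Q(u)Q(u')\,\big|[h]-[h^*]\big|\le m^2\Big(2n\eta+2\eta^2+\frac{2b^2\epsilon_0}{\eta}\Big)\le\frac\epsilon4.$$

Since $h^*\le\|\beta(u)\|\|\beta(u')\|$, the mass lost by clipping $h^*$ is at most

$$P_L(h^*>b^2)\le2P(\|\beta\|>b)\le2(\epsilon_0+n/b)\le\epsilon/4.$$

Thus $\|\nu-P_L\|_1\le\epsilon/2$. The total mass of $\nu$ is within $\epsilon/2$ of one, and (10) gives $\mathrm{TV}(\widehat P,P_L)\le\epsilon$.

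To sample $\widehat P$, draw $u,u'$ independently from $Q$, draw $o$ uniformly, and accept with probability $[h]/b^2$. Each attempt succeeds with probability at least $1/(2m^2b^2)$. ∎

### 4.5 Proofs of the Corollaries

*Proof of Corollary 1.* Reversibility gives

$$\sum_x\pi(x)\,\chi^2\big(A^k(x,\cdot)\,\|\,\pi\big)\le n(1-\gamma)^{2k}.$$

By the Markov property and Cauchy–Schwarz, $N'$ windows separated by $k$ steps are within total variation $N'\sqrt n(1-\gamma)^k$ of independent windows. Taking $k=\lceil\gamma^{-1}\log(2N'\sqrt n/\delta)\rceil$ lets us apply Theorem 2 to the twins (6), with accuracy $\epsilon/4$ and failure probability $\delta/2$. The conditional laws of the last symbol under $P$ and $Q$ then differ by at most $2\,\mathrm{TV}(P,Q)\le\epsilon/2$ on average under $P$.

To compare with the infinite past, we use the entropy argument of [8]. The entropies $h_t=H(Y_0\mid Y_{-t:-1})$ decrease to $h_\infty$, and

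$$\sum_{t=0}^{T-1}(h_t-h_\infty)=I(Y_{1:T};Y_0,Y_{-1},\dots)\le H(X_1)\le\log n.$$

Hence $h_{T-1}-h_\infty\le(\log n)/T$. This difference is the expected relative entropy between the predictions from the infinite and truncated pasts. Pinsker's inequality bounds their expected total variation by $\sqrt{(\log n)/(2T)}\le\epsilon/2$. ∎

*Proof of Corollary 2.* Let $Y_{1:T}$ be the string read from right to left, and put $Z_t=Y_{t+1:T}$. Then (A1) holds because $Z_{t-1}$ determines $(Y_t,Z_t)$, and (A2) is the rank assumption. A paired completion at position $T-t$, read backwards, is a twin of length $t$. Apply Theorem 2 and reverse the output. ∎

### 4.6 Proof of Proposition 1

Unroll an arbitrary HMM into $L$ layers, with one state $(x,t)$ whenever $\Pr(X_t=x)>0$.

For the stationary case, let the chain restart from the initial law after layer $L$, and let it emit $(t,Y_t)$. A stationary window of length $L$ can be assembled from two independent original samples and a uniform phase. With probability $1/L$ the window begins at $t=1$, and it then has the original law. Learning to accuracy $\epsilon/(2L)$ and conditioning on this event learns the original HMM.

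For the reversible case, join $(x,t)$ to $(x',t+1)$ by an undirected edge of weight $\omega^t\Pr(X_t=x,X_{t+1}=x')$. Start the random walk in layer one with the law of $X_1$. From an interior layer it steps backwards with probability $1/(1+\omega)$, and its forward steps have the original transition law. Its output is therefore within total variation $L/\omega$ of the original. The learner's sample size does not depend on $\omega$, so letting $\omega\to\infty$ transfers its guarantee to the original HMM. ∎

## 5 Conclusion

We showed that stationary reversible HMMs can be learned from passive samples in polynomial time, with no rank or conditioning assumption. The argument needs only two conditionally independent views of each hidden state, so it also covers paired completions of arbitrary low-rank models. The exponents in our bounds are large, and the output is a general sequence model. It remains open to find the optimal polynomial and to decide whether an efficient learner can return a reversible HMM.
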